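\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\para}[1]{\medskip\noindent{\bf #1. }}

\begin{document}

\title{A Nearly Linear Lower Bound for Temporal Causality Tests\\
in Markov Chains with Forbidden Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to decide whether the directed
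information rate from $(x_n)$ to $(y_n)$, causally conditioned on $(z_n)$,
is zero or at least $\epsilon$. The three series form an ergodic Markov chain
of large order $k$, on a fixed joint alphabet of size $s$, with mixing time
at most $k^3$. The likelihood ratio test of Theocharous, Gregoriou,
Sapountzis and Kontoyiannis assumes that all transitions are positive and that
$(y_n,z_n)$ is itself Markov of order $k$. Under either assumption, known
conditional independence tests succeed with $s^{6k/7}$ observations, up to a
factor polynomial in $k/\epsilon$. It is shown that this saving is lost when
both assumptions are dropped: For small $\epsilon$, every test needs at least
$k^{-c}s^{(1-c\sqrt{\epsilon})k}$ observations, where $c$ depends only on the
alphabets. For $\epsilon=k^{-2}$ this is tight up to powers of $k$, so testing
the exact null hypothesis costs nearly as much as learning the chain. For three
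binary series and $\epsilon=k^{-2}$, the optimal sample size, up to powers
of $k$, is $4^k$ under one or both assumptions and $8^k$ under neither.
The proof hides the presence of causal influence in the boundary condition
of a spin system on a de Bruijn graph.
\end{abstract}

\section{Introduction}

\subsection{Directed information and finite memory}

Let $\Xp=\{X_n\}$, $\Yp=\{Y_n\}$ and $\Zp=\{Z_n\}$ be processes with alphabets
of sizes $m,\ell\geq2$ and $t\geq1$, and write $W_n=(X_n,Y_n,Z_n)$,
$V_n=(Y_n,Z_n)$ and $s=m\ell t$. Kramer's {\em causal conditional directed
information} (CCDI) rate~\cite{kramer} is,
\[
J=I(\Xp\to\Yp\|\Zp)
=\lim_{n\to\infty}\frac1n\sum_{i=1}^n I(X_1^i;Y_i|V_1^{i-1},Z_i).
\]
The hypothesis $J=0$ expresses the absence of temporally causal influence of
$\Xp$ on $\Yp$, given the potential confounder $\Zp$. If $\{W_n\}$ is an
irreducible and aperiodic chain of order $k$, the limit exists and does not
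depend on the initial state~\cite[Proposition~2.1]{tgsk}. In terms of the
stationary chain,
\begin{equation}
J=I(Y_0;X_{-\infty}^0|V_{-\infty}^{-1},Z_0)
=H(Y_0|V_{-\infty}^{-1},Z_0)-H(Y_0|W_{-k}^{-1},X_0,Z_0).
\label{eq:J}
\end{equation}
In particular, $J$ is no larger than its finite-memory counterpart,
\[
I_k=I(Y_0;X_{-k}^0|V_{-k}^{-1},Z_0).
\]

Theocharous, Gregoriou, Sapountzis and Kontoyiannis~\cite{tgsk},
extending~\cite{ks}, test $J=0$ by comparing $2n$ times the plug-in estimate of
$I_k$ with a $\chi^2$ quantile. Their null limit theorem makes two further
assumptions:
\begin{enumerate}
\item[(P)] All transition probabilities of $\{W_n\}$ are positive.
\item[(M)] The process $\{V_n\}$ is Markov of order at most $k$.
\end{enumerate}
They remark that (P) can be relaxed and, separately, that $I_k$ is informative
without (M).

Either assumption makes the hypotheses $J=0$ and $I_k=0$ equivalent. When both
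fail, the hypotheses can differ. For example, let $\{Z_n\}$ be independent fair
bits, let $X_n=X_{n-1}+Z_n$ (mod~2), and let $Y_n$ be $X_n$ flipped
independently with probability $p\in(0,1/2)$. Then $V_{-\infty}^{-1}$ and $Z_0$
determine $X_0$, while no finite past does, so $J=0$ although $I_k>0$ for
every $k$. This example defeats one particular statistic. The present work asks
what the two assumptions are worth to the best possible test.

\subsection{Causality testing with long memory}

The test of~\cite{tgsk} has $d=\ell^kt^{k+1}(m^{k+1}-1)(\ell-1)$ degrees of
freedom, and its statistic never exceeds $2n\log\ell$. Hence it cannot reject,
at a fixed level, until $n$ is of order $d\asymp s^k$. We examine how far this
requirement can be reduced. Throughout, the alphabets are fixed, $k$ is large,
the mixing time is at most $k^3$, and the alternative is $J\geq\epsilon$.

\para{The lower bound}
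Our main result, Theorem~\ref{thm:main}, states that if neither (P) nor (M) is
assumed, and $\epsilon$ is below a constant depending on the alphabets, then
every test needs
\[
n\geq k^{-c}\,s^{(1-c\sqrt\epsilon)k}
\]
observations. In the null chains that we construct, $\{V_n\}$ is still Markov,
of order at most $6k/\sqrt\epsilon$. So for fixed $\epsilon$, once forbidden
transitions are allowed, it is enough to weaken (M) by a constant factor in the
order. Proposition~\ref{prop:upper} gives a test that uses
$O((k/\epsilon)^7s^k)$ observations. For $\epsilon=k^{-2}$, the optimal sample
size is therefore $d$ up to powers of $\log d$.

\para{The value of the assumptions}
Under (P) or (M), Proposition~\ref{prop:regular} transfers known results for
independent samples to this setting. The factor $s^k$ in the upper bound is
then replaced by at most $s^{6k/7}$, and by $s^{2k/3}$ when $m^2\geq\ell t$.
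In the latter case, and with $\epsilon=k^{-2}$, the longest memory that can be
tested from $n$ observations is asymptotic to $\frac32\log_sn$ under one or
both assumptions, and to $\log_sn$ under neither
(Corollary~\ref{cor:dichotomy}).

The hard chains are described in Section~\ref{s:construction}, and all proofs
are collected in the Appendix.

\para{Directed information}
Estimators and tests for Markov models are analyzed
in~\cite{jiao,ks,molavipour,quinn,tgsk}. Schamberg and Coleman~\cite{sc} study
when conditions such as (M) fail, and the bias that results. Santana and
Ferreira~\cite{sf} prove concentration of plug-in estimates around the transfer
entropy rate for chains with unbounded memory, under coupling, mixing and
uniform positivity conditions. We are not aware of an earlier lower bound that
separates the problem of testing $J=0$ from that of testing $I_k=0$.

\para{Distribution testing}
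Conditional independence testing from independent samples is treated by
Canonne, Diakonikolas, Kane and Stewart~\cite{cdks}, and by Seyfried, Sen and
Tomamichel~\cite{sst}. Identity testing for Markov chains is studied
in~\cite{wk}. The upper bound of~\cite{cdks} implies that, at fixed $\epsilon$
and under our mixing condition, no lower bound for the hypothesis $I_k=0$ can
have exponent above $6/7$. Nearly linear lower bounds are known for
{\em estimating} entropies and entropy rates~\cite{han,vv}, but those do not
concern an exact null hypothesis. A bound of similar form to ours, with
exponent tending to~1 as the separation decreases, was recently obtained for
testing acyclicity of directed graphs~\cite{cpw}, in a different model.

\para{Information percolation}
Our proof uses the principle that observations on the edges of a graph reveal
nothing about the relative sign of distant spins unless the informative edges
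percolate. This is the erasure case of the method of Polyanskiy and
Wu~\cite{pw} and of Abbe and Boix-Adser\`a~\cite{ab}. What is new is a causality
problem in which the null and the alternative are the two boundary conditions,
an edge is informative only if it is traversed twice, and the graph has almost
as many vertices as there are contexts.

\section{The sample size of temporal causality tests}

\subsection{Basic definitions}

The alphabets are $A=\{0,\ldots,m-1\}$, $B=\{0,\ldots,\ell-1\}$ and
$C=\{0,\ldots,t-1\}$, and $E=A\times B\times C$. Taking $t=1$ removes the
confounder. Logarithms without a base are natural, and the distance between two
laws is their total variation distance. The letters $c,c'$ denote positive
constants that depend only on $m,\ell,t$ and may change between occurrences.
``Large $k$'' means larger than such a constant.

A {\em chain of order $k$} consists of a set of states $S\subset E^k$ and a
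kernel $Q(\cdot|w)$ on $E$, for $w\in S$, under which the blocks
$W_{n-k+1}^n$ form an irreducible and aperiodic chain on $S$. Its
{\em mixing time} is the number of steps after which this chain is within $1/4$
of stationarity, from every initial state. After $j$ times as many steps the
distance is at most $2^{-j}$~\cite[Section~4.5]{lp}.

Let $\cG_k$ be the class of chains of order $k$ with mixing time at most $k^3$.
Let $\cP_k\subset\cG_k$ consist of those that satisfy (P), with $S=E^k$, and
$\cM_k\subset\cG_k$ of those whose stationary version satisfies (M).
For $\mathcal C\subset\cG_k$, define $n^*(\mathcal C,\epsilon)$ as the least $n$
for which some, possibly randomized, test based on $W_1^n$ has the following
property. For every chain in $\mathcal C$ and every initial state, it accepts
with probability at least $3/4$ if $J=0$, and it rejects with probability at
least $3/4$ if $J\geq\epsilon$.

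\subsection{Chains with forbidden transitions}

\begin{theorem}[Nearly linear lower bound]
\label{thm:main}
There are $c,\epsilon_0>0$, depending only on the alphabet sizes, such that for
all large $k$ and all $0<\epsilon\leq\epsilon_0$ there are finitely supported
priors $\Pi_0,\Pi_1$ on $\cG_k$ with the following properties.
\begin{enumerate}
\item[$(i)$] Every chain in the support of $\Pi_0$ has $J=0$, and its
stationary process $\{V_n\}$ is Markov of order at most $6k/\sqrt\epsilon$.
\item[$(ii)$] Every chain in the support of $\Pi_1$ has $J\geq\epsilon$ and
belongs to $\cM_k$.
\item[$(iii)$] If $n\leq k^{-c}s^{(1-c\sqrt\epsilon)k}$, the laws of a
stationary sample $W_1^n$, averaged over $\Pi_0$ and over $\Pi_1$, are within
$3\cdot2^{-k}$ of each other.
\end{enumerate}
In particular, $n^*(\cG_k,\epsilon)\geq k^{-c}s^{(1-c\sqrt\epsilon)k}$.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{a:main}. Part $(iii)$ says
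that, below the stated sample size, the worst-case power of any test exceeds its
level by at most $3\cdot2^{-k}$. The bound is nearly attained by a test that
learns the whole law of $W_0^k$. This test, given in Appendix~\ref{a:upper}, is
not claimed to be computationally efficient.

\begin{proposition}[Upper bound]
\label{prop:upper}
For large $k$ and $0<\epsilon\leq1$,
$n^*(\cG_k,\epsilon)\leq c\,(k/\epsilon)^7s^k$.
\end{proposition}

\subsection{Positive transitions or a Markov marginal}

The next result is derived from~\cite{cdks} and~\cite{cdvv,valiant} in
Appendix~\ref{a:regular}. Let
\[
\rho=\max\big\{s^{2/3},\,m^{2/7}(\ell t)^{6/7}\big\}.
\]
Then $\rho\leq s^{6/7}$, and $\rho=s^{2/3}$ exactly when $m^2\geq\ell t$.

\begin{proposition}[Sublinear tests]
\label{prop:regular}
For large $k$:
\begin{enumerate}
\item[$(i)$] If $0<\epsilon\leq1$, then
$n^*(\cP_k\cup\cM_k,\epsilon)\leq c\,(k/\epsilon)^5\rho^k$.
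\item[$(ii)$] If $0<\epsilon\leq1/(200k)$, then
$n^*(\cP_k\cap\cM_k,\epsilon)\geq k^{-c}s^{2k/3}$.
\end{enumerate}
\end{proposition}

For every sufficiently small fixed $\epsilon$, therefore, dropping both
assumptions multiplies the optimal sample size by a factor exponential in $k$.
For polynomially small $\epsilon$, the three results above give the exponents
exactly.

\begin{corollary}
\label{cor:dichotomy}
Let $\epsilon=k^{-a}$ for a fixed $a\geq2$. As $k\to\infty$,
\[
\log_sn^*(\cG_k,\epsilon)=k+O(\log k).
\]
If $m^2\geq\ell t$, then for each of the classes
$\mathcal C=\cP_k$, $\cM_k$ and $\cP_k\cap\cM_k$,
\[
\log_sn^*(\mathcal C,\epsilon)=\tfrac23k+O(\log k).
\]
\end{corollary}

\section{Construction of the hard chains}
\label{s:construction}

Under both hypotheses, $\Xp$ carries two bit strings for a time much longer
than $k$. One is a function of the past of $\Yp$, and the other contains
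randomness that originates in $\Xp$. The strings are repeatedly masked and
possibly exchanged, and finally one of them is copied to $\Yp$. There is causal
influence exactly when it is the second one.

\subsection{A relay through hidden spins}
\label{s:relay}

Fix positive integers $r,b$ and a set of size $D\geq2$, and put $K=D^r$ and
$R=4r$. Consider the layered de Bruijn graph whose vertices in layer
$i\in\{0,\ldots,R\}$ are the $K$ words of length $r$ over this set. Each word of
length $r+1$ gives an edge between its prefix in layer $i-1$ and its suffix in
layer $i$. Independent uniform letters $F_{1-r},\ldots,F_R$ define a random
path, with vertices $\nu_i=(i,F_{i-r+1}^i)$ and edges $\gamma_i=(i,F_{i-r}^i)$.

Let $\theta\in\{0,1\}$. Give each vertex a spin $\sigma(\nu)\in\mathbb F_2$,
equal to 0 in layer 0, equal to $\theta$ in layer $R$, and independent and
uniform elsewhere. Let $\partial\sigma(\gamma)$ be the sum of the spins at the
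two ends of $\gamma$. Independently, give the edges independent uniform masks
$f(\gamma)\in\mathbb F_2^b\times\mathbb F_2^b$. Let $\tau$ exchange the two
halves of such a pair.

Given $(\sigma,f)$, a {\em trial} consists of a random path together with the
{\em payloads},
\begin{equation}
U_0=(0,\xi),\qquad
U_i=\tau^{\partial\sigma(\gamma_i)}U_{i-1}+f(\gamma_i),\quad 1\leq i\leq R,
\label{eq:relay}
\end{equation}
where $\xi$ is uniform on $\mathbb F_2^b$ and independent of the path. The
exponents in~(\ref{eq:relay}) add up to $\theta$, so
\begin{equation}
U_R=\tau^\theta(0,\xi)+\varphi,
\label{eq:telescope}
\end{equation}
where $\varphi$ depends only on $\sigma$, $f$ and the path.

\begin{lemma}[Indistinguishability]
\label{lem:relay}
Let $L=\lceil2\log K\rceil+1$, and suppose that $LR\leq\sqrt D$ and
$N\leq K/(e^2L(R+1))$. Draw $(\sigma,f)$ once, and then $N$ conditionally
independent trials. The laws of the $N$ trials for $\theta=0$ and for $\theta=1$
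are within $2/K$ of each other.
\end{lemma}

\subsection{From frames to Markov chains}
\label{s:frames}

To turn trials into a homogeneous chain, we use runs of zeros as
synchronization markers. Let $g=\lceil4\log_2k\rceil$, and call
$*=(0,1,0)\in E$ the {\em blank}. A {\em frame} is a random word over $E$, of
fixed length $T\geq k$, made up of at most $k$ {\em rounds}. Each round has a
fixed length, at most $k-2g-3$, and consists of a header, some {\em data}
symbols, and one blank. The header of the $j$th round has length $2g+3$. It has
$X=Z=0$, and its $Y$-part is $0^{g+1}1\langle j\rangle1$, where
$\langle j\rangle$ is $j$ written with $g$ bits. A random word has
{\em memory $k$} if the law of each symbol, given the earlier ones, depends only
on its position and on the last $k$ of them.

The associated process runs as follows. When at rest, it begins a new
independent frame with probability $1/T$, and otherwise it emits a blank. It
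returns to rest at the end of the frame. There is one exception: If $g$
consecutive data symbols of a round have $Y=0$, the frame is {\em abandoned}.
The process then emits one blank and returns to rest.

For a frame $W_1^T$, let $G_i$ be the event that $W_1^{i-1}$ contains no such
run. Let $\iota_i$ be $I(X_1^i;Y_i|V_1^{i-1},Z_i)$, computed conditionally on
$G_i$.

\begin{lemma}[Embedding]
\label{lem:embed}
Let $k$ be large and suppose the frame has memory $k$.
\begin{enumerate}
\item[$(i)$] The associated process is a chain in $\cG_k$.
\item[$(ii)$] Its CCDI rate is $J=\mu^{-1}\sum_{i=1}^T\BBP(G_i)\iota_i$, for
some $0<\mu\leq2T$.
\item[$(iii)$] Its stationary process $\{V_n\}$ is Markov of order at most $T$,
and of order at most $k$ if the $V$-part of the frame has memory $k$.
\end{enumerate}
\end{lemma}

\subsection{The frames}
\label{s:hard}

Let $\epsilon_0=(4(s+145))^{-2}$ and, for $\epsilon\leq\epsilon_0$, put
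\[
h=\max\{g,\lceil k\sqrt\epsilon\,\rceil\},\qquad b=35h,\qquad
r=\lfloor k/h\rfloor-s-143.
\]
For large $k$ we have $(s+145)h\leq k/2$, and hence
\begin{equation}
rh\geq k-(s+144)h\geq k/2.
\label{eq:rh}
\end{equation}
Take the letters $F_i$ of Section~\ref{s:relay} in $E^h$, so that $D=s^h$ and
$K=s^{rh}$. Set $F_j=*^h$ for $j\leq-r$, and $U_i=0$ for $i<0$.

A trial is written as a frame of $5r+1$ rounds, labeled $i=1-r,\ldots,R+1$. For
$i\leq R$, the data of round $i$ consist of three fields, in this order.
\begin{enumerate}
\item The {\em register} has $r$ slots of $h$ symbols. For $i-r\leq j\leq i-1$,
slot $j$ (mod $r$) holds $F_j$.
\item The {\em input} has $sh$ symbols, all with $X=Z=0$, and spells out $F_i$.
Each of the $h$ symbols of $F_i$ is represented by $s$ binary values of $Y$,
with a single 0 whose position identifies it.
\item The {\em payload} has $2b$ symbols $(x,1,0)$, where $x$ runs through the
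bits of $U_i$.
\end{enumerate}
The data of round $R+1$ are the {\em output}: $b$ symbols $(0,y,0)$, where $y$
runs through the first half of $U_R$. The prior $\Pi_\theta$ is the law of the
associated process when $(\sigma,f)$ is drawn as in Section~\ref{s:relay}.

The register fills almost the whole window with uniform symbols from the
{\em joint} alphabet. Yet it is a function of the past of $\Yp$, because all its
contents enter through the input field. This is what allows a null chain to use
nearly $s^k$ independent masks.

\para{Concluding remarks}
The lower bound shows that (P) and (M) limit the difficulty of the testing
problem itself, whichever statistic is used. Two gaps remain. For fixed
$\epsilon$, we do not know whether $n^*(\cG_k,\epsilon)^{1/k}$ tends to $s$;
Theorem~\ref{thm:main} only places its lower limit above $s^{1-c\sqrt\epsilon}$.
And for $m^2<\ell t$, the exponents in the two parts of
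Proposition~\ref{prop:regular} differ.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:relay}}

Call an edge {\em shared} if at least two of the $N$ paths use it. A
{\em crossing} is an undirected path of shared edges from layer 0 to layer $R$.
The law of the $N$ paths does not depend on $\theta$. It suffices to show that
the payloads carry no information about $\theta$ when there is no crossing, and
that a crossing has probability at most $2/K$.

Condition on the paths and on $\sigma$, and average over $f$ and the $N$ copies
of $\xi$. Consider an array $(u_i^{(j)})$ of payloads, $0\leq i\leq R$,
$1\leq j\leq N$, in which each $u_0^{(j)}$ has first half zero.
By~(\ref{eq:relay}), its probability is,
\[
2^{-bN}\prod_{\gamma}4^{-b}\,
\mathbb I\Big\{u_i^{(j)}+\tau^{\partial\sigma(\gamma)}u_{i-1}^{(j)}
\mbox{ is the same for all paths $j$ using }\gamma\Big\},
\]
where the product is over the edges used, and $\gamma$ joins layers $i-1$ and
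$i$. The indicator equals~1 unless $\gamma$ is shared. So this law depends on
$\sigma$ only through the values of $\partial\sigma$ on shared edges.

Let $\Lambda$ consist of layer $R$ and all vertices connected to it by shared
edges. If there is no crossing, $\Lambda$ is disjoint from layer 0. Flipping all
spins in $\Lambda$ is then a bijection between the configurations with
$\theta=0$ and those with $\theta=1$, and it preserves $\partial\sigma$ on every
shared edge. Hence, given such paths, the payloads have the same law for both
values of $\theta$.

Next we bound the probability of a crossing. Fix at most $L$ paths, call their
vertices and edges {\em old}, and draw a new random path. Let $M$ be the event
that it visits an old vertex, and let $\Gamma$ be the number of its old edges.
Since $\nu_i$ is uniform on its layer, the first old vertex lies in layer $i$
with probability at most $L/K$. This event is determined by $F_{1-r}^i$, and on
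it none of $\gamma_1,\ldots,\gamma_i$ is old. For $j>i$, given $F_{1-r}^{j-1}$,
the edge $\gamma_j$ is old with probability at most $L/D$. Therefore,
\begin{equation}
\BBE\big[\mathbb I_M\,D^{\Gamma/2}\big]
\leq\frac{(R+1)L}{K}\Big(1+\frac{L}{\sqrt D}\Big)^R
\leq\frac{e(R+1)L}{K}\leq\frac1{eN}.
\label{eq:moment}
\end{equation}

Call a sequence of distinct trials {\em connected} if each path after the first
has a vertex in common with an earlier one. Its {\em weight} is the product,
over its paths, of the factors $D^{\Gamma/2}$, where the earlier paths in the
sequence count as old. Applying~(\ref{eq:moment}) successively, the expected
total weight of all connected sequences of length $u\leq L$ is at most
$N^u(eN)^{1-u}=Ne^{1-u}$.

Join two trials if their paths have a common vertex. If there is a crossing,
all the trials that use its edges lie in one connected component, and the
crossing has at least $R$ distinct edges. If this component has at least $L$
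trials, it contains a connected sequence of length $L$, of weight at least 1.
Otherwise, the whole component can be ordered as a connected sequence of length
$2\leq u<L$, of weight at least $D^{R/2}=K^2$. By Markov's inequality, a
crossing has probability at most,
\[
Ne^{1-L}+K^{-2}\sum_{u\geq2}Ne^{1-u}\leq\frac{2N}{K^2}\leq\frac2K,
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:embed}}

Define the {\em phase} after time $n$ to be either ``rest'', or the current
position in the frame together with the length of the current run of data
symbols with $Y=0$. A frame begins with $Y=0$ and a blank has $Y=1$. So the
phase after time $n$ is a function of $Y_n$ and the previous phase.

We claim that it is also a function of $Y_{n-k+1}^n$. By the abandonment rule,
the word $0^{g+1}$ occurs in $\Yp$ only at the start of a header. If the window
contains a complete header, the phase at its end can be read off and then
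updated up to time $n$. If not, the symbol at time $n-2g-2$ belongs to no frame.
Indeed, its round would otherwise begin between times $n-k+2$ and $n-2g-2$, and
the header of that round would lie in the window. So the phase after time
$n-2g-2$ is ``rest'', and again it can be updated. This proves the claim.

Whether a frame has been abandoned is determined by its earlier values of $Y$,
and different frames are independent. Since the frame has memory $k$, the claim
shows that the process is Markov of order $k$. The same argument applied to
$\{V_n\}$ gives $(iii)$.

The process regenerates at the start of each frame, with mean cycle length
$\mu\leq T+(T-1)$. Let $S$ be the set of $k$-blocks of positive stationary
probability. From any state, the process is at rest within $T$ steps. So after
$2T$ steps its state is $*^k$ with probability at least
$(1-1/T)^{2T}\geq1/16$. Hence the chain is irreducible and aperiodic on $S$.
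Since $(15/16)^{22}<1/4$, its mixing time is at most $44T\leq44k^2\leq k^3$.
This proves~$(i)$.

For $(ii)$, use the first expression in~(\ref{eq:J}), and note that the phase
after time $-1$ is a function of $V_{-\infty}^{-1}$. With probability
$\BBP(G_i)/\mu$, the symbol $W_0$ is the $i$th symbol of a frame that has not
been abandoned. Earlier cycles are independent of this frame, so for $i\geq2$
this event contributes $\BBP(G_i)\iota_i/\mu$. In the remaining phases,
$X_0=Z_0=0$ and the law of $Y_0$ given the whole past depends only on the phase.
These contribute nothing, and $\iota_1=0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{a:main}

Fix $(\sigma,f)$. We first check that the word of Section~\ref{s:hard} is a
frame with memory $k$. Since $2g+4\leq3h$, each round other than the last has
length,
\[
\lambda=2g+4+rh+sh+2b\leq(r+s+73)h\leq k-2b\leq k-2g-3,
\]
and the last is shorter. There are $5r+1\leq6k/h\leq k$ rounds, and
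by~(\ref{eq:rh}),
\begin{equation}
k\leq T\leq6k^2/h\leq6k/\sqrt\epsilon.
\label{eq:T}
\end{equation}
After the first round, a register symbol is either a copy of the symbol
$\lambda$ places earlier, or a function of the preceding input field. The law
of an input symbol depends only on the preceding $s-1$ values of $Y$. The
payload $U_0$ consists of zeros and fresh fair bits. For $i\geq1$, $U_i$ is a
function of the preceding payload and of the current register and input, which
together specify $\gamma_i$. The output is copied from the preceding payload.
In each case the symbols involved are among the last $\lambda+2b\leq k$. So
Lemma~\ref{lem:embed} applies, and the chain is in $\cG_k$.

Next we compute $J$. Outside the input and output fields, $Y_i$ is a function
of $Y_1^{i-1}$. In an input field, $X_1^i$ is a function of $\xi$ and of the
earlier input fields, and $\xi$ is independent of all the letters $F_j$. So
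$\iota_i=0$ except possibly in the output.

If $\theta=0$, then by~(\ref{eq:telescope}) the output is the first half of
$\varphi$, a function of the input fields. Hence $J=0$. Together with
Lemma~\ref{lem:embed}~$(iii)$ and~(\ref{eq:T}), this proves $(i)$.

If $\theta=1$, the output is $\xi$ plus the first half of $\varphi$. Its bits
are independent and fair given the earlier values of $V$, and they are
determined by the earlier values of $X$. So $\iota_i=\log2$ at each of the $b$
output positions. Also, the $V$-part of the frame has memory $k$, so the chain
is in $\cM_k$. Now a run of $g$ data zeros either lies in the output or includes
$g-1$ consecutive symbols of one register. Within each of these fields, the
values of $Y$ are independent and each equals 0 with probability at most $1/2$.
So the frame is abandoned with probability at most $T2^{1-g}\leq1/2$. By
Lemma~\ref{lem:embed}~$(ii)$ and~(\ref{eq:T}),
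\[
J\geq\frac{b\log2}{4T}\geq\frac{35\log2}{24}\,\frac{h^2}{k^2}\geq\epsilon,
\]
which proves $(ii)$.

For $(iii)$, since $h\leq k\sqrt\epsilon+4\log_2k+1$, it suffices to treat
$n\leq s^{k-(s+145)h}$. As $s\geq4$ and $h\geq g$, we have $D\geq k^8$.
By~(\ref{eq:rh}), $K\geq2^k$ and $n\leq K/D$. Moreover, $L$ and $R$ are $O(k)$.
So for large $k$ the conditions of Lemma~\ref{lem:relay} hold with $N=n+k^5$.

Started from $*^k$, the first $N$ symbols of the chain are a function of $N$
trials and of independent coin tosses. This function does not involve $\theta$,
$\sigma$ or $f$. Hence the two averaged laws of these symbols are within $2/K$.
For every chain in $\cG_k$, the last $n$ of them are within $2^{-k^2}$ of a
stationary sample. The distance in $(iii)$ is therefore at most
$2/K+2\cdot2^{-k^2}\leq3\cdot2^{-k}$. Finally, a test with both error
probabilities at most $1/4$ would force this distance to be at least $1/2$.\qed

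\subsection{Proof of Proposition~\ref{prop:upper}}
\label{a:upper}

We use two standard facts. First, suppose the laws of $(Y,U)$ and $(Y',U')$ are
at distance $\delta$, where $Y,Y'$ take values in $B$. Then, with $H_2$ the
binary entropy function,
\begin{equation}
|H(Y|U)-H(Y'|U')|\leq H_2(\delta)+\delta\log\ell\leq c\sqrt\delta.
\label{eq:cont}
\end{equation}
To see this, couple the pairs so that they agree on an event $G$ of probability
$1-\delta$. Each of the two entropies exceeds $(1-\delta)H(Y|U,G)$ by an amount
between 0 and $H_2(\delta)+\delta\log\ell$.

Second, take $N\geq2$ blocks of length $k+1$ from a chain in $\cG_k$, each
preceded by a gap of $k^3\lceil\log_2(100N)\rceil$ symbols. Their joint law is
within $1/100$ of that of $N$ independent samples from the stationary law $P$ of
$W_0^k$. So $N$ such samples cost at most $ck^3N\log N$ observations.

Now let $q=\lceil4k\log s/\epsilon\rceil$ and, for a stationary chain of order
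$k$, let
\[
J_q=\frac1q\sum_{i=1}^q
\big[H(Y_i|V_1^{i-1},Z_i)-H(Y_i|W_1^{i-1},X_i,Z_i)\big].
\]
By~(\ref{eq:J}),
\[
q(J_q-J)=\sum_{i=1}^qI(Y_i;V_{-\infty}^0|V_1^{i-1},Z_i)
-\sum_{i=1}^qI(Y_i;W_{-\infty}^0|W_1^{i-1},X_i,Z_i).
\]
By the chain rule, each sum lies between 0 and
$I(W_1^q;W_{-\infty}^0)\leq k\log s$. Hence $|J_q-J|\leq\epsilon/4$.

Suppose two chains have $(k+1)$-block laws $P=\pi Q$ and $P'=\pi'Q'$ within
$\delta$, where $\pi,\pi'$ are the $k$-block laws and the kernels are extended
arbitrarily to $E^k$. Then $\pi Q$ and $\pi Q'$ are within $2\delta$. So adding
one symbol increases the distance between the block laws by at most $2\delta$,
and the $q$-block laws are within $2q\delta$. By~(\ref{eq:cont}), the choice
$\delta=c'\epsilon^3/k$ with $c'$ small gives $|J_q-J'_q|<\epsilon/2$, and hence
$|J-J'|<\epsilon$.

The empirical law of $N$ independent samples from $P$ has expected distance at
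most $\sqrt{s^{k+1}/N}$ from $P$. With $N=\lceil400s^{k+1}/\delta^2\rceil$, it
is within $\delta/2$ of $P$ with probability at least $0.9$. Accept if and only
if it is within $\delta/2$ of the $(k+1)$-block law of some chain in $\cG_k$
with $J=0$. By the previous paragraph, this test is correct under both
hypotheses with probability at least $0.89$. It uses at most
$ck^3N\log N\leq c(k/\epsilon)^7s^k$ observations.\qed

\subsection{Proof of Proposition~\ref{prop:regular}}
\label{a:regular}

For $(i)$, we first show that $J=0$ implies $I_k=0$. Under (M), $J=I_k$
by~(\ref{eq:J}). Under (P), let $p>0$ be the smallest transition probability.
Given $V_{-\infty}^{-k-1}$, every value of $W_{-k}^0$ has probability at least
$p^{k+1}$. So every value of $X_{-k}^0$ has positive probability given
$(V_{-\infty}^{-1},Z_0)$. If $J=0$, it follows that the law of $Y_0$ given
$(X_{-k}^0,V_{-k}^{-1},Z_0)$ does not depend on $X_{-k}^0$, that is, $I_k=0$.
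On the other hand, if $J\geq\epsilon$ then $I_k\geq\epsilon$.
By~(\ref{eq:cont}), $P$ is then at distance at least $c'\epsilon^2$ from every
law for which this conditional mutual information vanishes.

By~\cite[Theorem~1.3]{cdks}, conditional independence of two variables with
$d_1\geq d_2$ values, given a third with $d_3$ values, can be tested against
distance $\delta\leq1$, with success probability $2/3$, from
\[
O\Big(\delta^{-2}\max\big\{d_3^{6/7}(d_1d_2)^{2/7},\;
d_3^{3/4}(d_1d_2)^{1/2},\;(d_3d_1)^{2/3}d_2^{1/3}\big\}\Big)
\]
independent samples. Take $d_1=m^{k+1}$, $d_2=\ell$ and $d_3=\ell^kt^{k+1}$. Up
to a constant, the middle term is the geometric mean of the first and the last,
with weights $7/16$ and $9/16$. So $O(\epsilon^{-4}\rho^k)$ samples suffice. A
majority vote over a constant number of repetitions, and the sampling scheme of
Appendix~\ref{a:upper}, give $(i)$.

For $(ii)$, we use the following result~\cite[Theorem~1]{cdvv}, which builds
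on~\cite{valiant}. To decide, with success probability $2/3$, whether two laws
$p_0,p_1$ on a finite set $\Omega$ are equal or at distance at least $1/4$, one
needs at least $c'|\Omega|^{2/3}$ samples.

Let $\kappa=k-4g-8$, and let $\Omega$ be the set of words in $E^\kappa$ whose
$Y$-part has no $g-1$ consecutive zeros. Then $|\Omega|\geq s^\kappa/2$. Draw
independent fair bits $\beta,\zeta$, and a word $(x,v)$ from $p_\beta$, where
$x$ and $v$ are its $X$-part and $V$-part. Form a frame with two rounds. The
data of the first are $(0^\kappa,v)$. The data of the second are $(x,v)$,
followed by the symbol $(\beta\oplus\zeta,\zeta,0)$.

Here $k\leq T\leq2k$, and the frame is never abandoned. It has memory $k$,
because throughout the second round the last $k$ symbols determine all earlier
symbols of the frame. By Lemma~\ref{lem:embed},
\[
J=\mu^{-1}I(x,\beta\oplus\zeta;\zeta|v)=\mu^{-1}I(\beta;x,v).
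\]
If $p_0,p_1$ are at distance at least $1/4$, Pinsker's inequality gives
$I(\beta;x,v)\geq1/32$, so $J\geq1/(128k)$. The kernel has two further
properties. The law of the next $V$ depends only on the $V$-part of the state.
And if $p_0=p_1$, the next $X$ and the next $V$ are independent given the state.

It remains to make the kernel positive. At a word outside $S$, let the next $X$
be 0. Let the next $V$ follow its usual law if the $V$-part of the word occurs
in $S$, and be $(1,0)$ otherwise. From any word, a $V$-part that occurs in $S$
is reached within $k$ steps. As in Lemma~\ref{lem:embed}, the state after $3T$
steps is then $*^k$ with probability at least $1/64$. Now replace the next $X$
and the next $V$ by uniform values, independently and each with probability
$\eta>0$. The two properties above are preserved. So the new chain satisfies
(P) and (M), and it has $J=0$ if $p_0=p_1$. For small $\eta$ its mixing time is
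$O(k)$. Its stationary law is continuous at $\eta=0$, being unique there, and
hence so is $J=I_k$. Thus $J\geq1/(200k)$ for small $\eta$, whenever $p_0,p_1$
are at distance at least $1/4$.

Let $n=n^*(\cP_k\cap\cM_k,\epsilon)$. Letting $\eta\to0$, the corresponding
test distinguishes the two cases, with probability at least $3/4$, from the
first $n$ symbols of the unperturbed chain started at $*^k$. These symbols can
be simulated from $n$ samples of each of $p_0$ and $p_1$. Therefore
$2n\geq c'|\Omega|^{2/3}$, which gives $n\geq k^{-c}s^{2k/3}$.\qed

\end{document}
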